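# When should the encroaching supplier switch regimes? A global threshold structure with sharp essentialness bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A supplier with an in-house production unit also sells raw material to an independent out-house unit. Wadhwa and Kavitha modelled this as a Stackelberg game with linear demand, price caps and operating costs. They gave rules for the optimal regime when the essentialness $\varepsilon$ of the product is sufficiently close to $0$ or $1$. We determine the structure of the optimum for all $\varepsilon\in(0,1]$, assuming only their lower bound on market potentials.

Both units operate below an explicit threshold on the customer fallback rate, and only one operates above it. Among policies that keep both units, once it is optimal to hold the out-house at break-even, it stays optimal at every larger $\varepsilon$. Running the in-house at a loss requires $\varepsilon^2<(8-\sqrt{23})/12$. Under an additional margin condition, it is the best two-unit policy on at most one interval. For every $\varepsilon\ge1/\sqrt2$, the fallback threshold and two explicit scores decide the regime. Both constants are best possible. The scores also correct those previously proposed for $\varepsilon\to1$.

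**Keywords:** supplier encroachment, Stackelberg game, partial vertical integration, single crossing

## 1. Introduction

An encroaching supplier earns money in two ways. It sells a finished product through its own unit, and it sells raw material to a rival of that unit. Its prices determine how the market is divided, and also whether the rival earns anything or operates at all.

Wadhwa and Kavitha [7] study this problem for a supply chain with one supplier and two manufacturers. They distinguish five regimes: both units operate profitably (Bp), the in-house operates at a loss (Iℓ), the out-house operates at par (Op), the in-house is shut down (Sh), and the out-house is eliminated (Eℓ). Customers are described by an essentialness factor $\varepsilon$ and a fallback rate $r$.

The main results of [7], Theorems 3 and 4, concern $\varepsilon$ near $0$ and near $1$. The two neighbourhoods are unspecified and depend on the market. In between, the regime is found by comparing candidate values one parameter set at a time, and the transitions are observed numerically to be largely monotone. This leaves the following question.

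> *In what order do the regimes appear as the product becomes more essential, and from what level of essentialness does a simple rule apply to every market?*

We work under the market-potential assumption **A.1** of [7]. We need neither the technical assumption A.2 of that paper nor its requirement that the two price sensitivities differ. Our contributions are the following.

i) **The order of the regimes.** Among policies that keep both units, Op is optimal above a single essentialness threshold and never below it. The set on which Iℓ is best is an interval, provided the in-house potential is at least $7/6$ of the demand it loses by pricing at cost. In that case the order is Bp, Iℓ, Bp, Op, with some phases possibly absent (Theorem 1).

ii) **An exact rule for all $\varepsilon\ge1/\sqrt2$.** An explicit fallback threshold separates co-existence from single existence at every $\varepsilon$. For $\varepsilon\ge1/\sqrt2$, this threshold and two closed-form scores give the optimal regime (Theorems 2 and 3). At $\varepsilon=1$ our co-existence score has a square-root term that is missing in [7]. Section 6 gives a market in which the omission leads to the wrong regime.

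iii) **Sharp constants.** Iℓ is never optimal for $\varepsilon^2\ge(8-\sqrt{23})/12$, and co-existence is never optimal for $r\varepsilon\ge7/8$. These two constants and $1/\sqrt2$ are best possible. The interval property in (i) can fail without a margin condition (Theorem 4).

### Literature Review

Arya, Mittendorf and Sappington [1] showed that encroachment can benefit the downstream firm by lowering the wholesale price. Chiang, Chhajed and Hess [2] showed that a direct channel can be valuable even when it sells nothing, an effect akin to the Iℓ regime. Martin and Vandekerckhove [3] study the choice between exclusion and dual distribution under a rule against price squeezes. These papers use different models from the one considered here.

The closest works are [7] and its conference version [6], which treats co-existence only. The model, the regimes and the single-existence values are theirs. Our Lemma 1 is a shorter form of their list of co-existence candidates, reproved without A.2. The new part is the comparison of these candidates across $\varepsilon$ and across markets.

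Our method draws on the single-crossing idea of Milgrom and Shannon [5] and on envelope arguments as in Milgrom and Segal [4]. The payoff here is not concave, and the feasible set moves with $\varepsilon$. We therefore prove single crossing directly, after a change of variables and a rescaling by $\varepsilon^{-2}$.

## 2. Model Description

We use the model of [7]. The supplier $S$ and the in-house manufacturer $M$ form a coalition, which announces a retail price $p\ge0$ and a wholesale price $q\ge0$. The out-house manufacturer $M_e$ then either quotes a price $p_e$ or exits with zero utility. An indifferent agent operates.

### 2.1. Market Response

When both units operate, their demands are
$$
D_M=(\bar d_M-\alpha_Mp+\varepsilon\alpha_{M_e}p_e)^+,\qquad
D_{M_e}=(\bar d_{M_e}-\alpha_{M_e}p_e+\varepsilon\alpha_Mp)^+ .
$$
Their prices are capped by
$$
p\le p_{mx}=\frac{\bar d_M+\varepsilon\bar d_{M_e}}{\alpha_M},\qquad
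p_e\le\frac{\bar d_{M_e}+\varepsilon\bar d_M}{\alpha_{M_e}} .
$$
The caps can bind, and they are part of the model.

When $M$ operates alone, its demand is $(\bar d_M+\varepsilon\bar d_{M_e}-(1-r\varepsilon)\alpha_Mp)^+$, and symmetrically for $M_e$. As in [7, Lemmas 2 and 3], no cap is applied to a unit that operates alone.

Throughout, $\varepsilon\in(0,1]$, $r\in[0,1]$ and $r\varepsilon<1$. At $\varepsilon=0$ the two demands are independent, and at $r\varepsilon=1$ a lone unit has unbounded profit.

### 2.2. Utilities

The sensitivities $\alpha_M,\alpha_{M_e}$ and the operating costs $O_S,O_M,O_{M_e}$ are positive. The unit costs $C_S,C_M,C_{M_e}$ are nonnegative. The utilities of the out-house and of the coalition are
$$
U_{M_e}=D_{M_e}(p_e-q-C_{M_e})-O_{M_e},
$$
$$
U_{\mathbb V}=D_M(p-C_M-C_S)+D_{M_e}(q-C_S)-O_M-O_S .
$$
A closed unit has no sales and no operating cost. By a *market* we mean a choice of all parameters other than $(\varepsilon,r)$. Put
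$$
\begin{gathered}
d_1=\bar d_M,\quad d_2=\bar d_{M_e},\quad c_1=\alpha_M(C_M+C_S),\quad c_2=\alpha_{M_e}(C_{M_e}+C_S),\\
a_i=d_i-c_i,\qquad \rho=\alpha_{M_e}/\alpha_M,\qquad k=\sqrt{\alpha_{M_e}O_{M_e}},\qquad \omega=\alpha_{M_e}O_M .
\end{gathered}
$$
In this notation the market-potential assumption of [7] is the following.

**A.1** $\quad a_1\ge2\sqrt{\alpha_M(O_S+O_M)}$ and $a_2\ge\max\{2\sqrt{2\alpha_{M_e}(O_S+O_M)},\,4k\}$.

The *value* of a policy is $\alpha_{M_e}(U_{\mathbb V}+O_M+O_S)$. Maximizing it is equivalent to maximizing $U_{\mathbb V}$.

### 2.3. Preliminary analysis

We use the abbreviations
$$
\begin{gathered}
X=d_1+\varepsilon d_2,\qquad Y=d_2+\varepsilon d_1,\qquad \bar m=X-c_1,\qquad B=Y-c_2,\\
T=\varepsilon^2d_2,\qquad L=\bar m+\varepsilon^2c_1,\qquad n=a_2+\varepsilon c_1 .
\end{gathered}
$$
They satisfy
$$
B+T=a_2+\varepsilon X=n+\varepsilon\bar m,\qquad L\ge a_1+\varepsilon n. \tag{1}
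$$

Describe a policy by the scaled margins $m=\alpha_Mp-c_1\in[-c_1,\bar m]$ and $w=\alpha_{M_e}(q-C_S)$. Let $y=\alpha_{M_e}p_e$ and $\tau(m)=\varepsilon(m-a_1)$. An operating out-house sells $u=Y+\tau(m)-y$, so its price cap reads $u\ge\tau(m)$. Its scaled utility is
$$
\alpha_{M_e}U_{M_e}=u(n+\varepsilon m-w-u)-k^2 .
$$
Its best response is therefore $u=\max\{\tau(m),(n+\varepsilon m-w)/2\}$. The in-house demand is $D^+$, where
$$
D=a_1-m+\varepsilon y=L-(1-\varepsilon^2)m-\varepsilon u. \tag{2}
$$
There are two cases.

*The unconstrained response respects the cap.* Then $w=n+\varepsilon m-2u$. The out-house earns $u^2-k^2$ in scaled terms, so it operates exactly when $u\ge k$. Define
$$
H=u(n+\varepsilon m-2u),\qquad F=\rho mD+H,\qquad F^+=\rho mD^++H .
$$
The value is $F^+(m,u)$, and $(m,u)$ lies in
$$
\mathcal R=\{-c_1\le m\le\bar m,\ u\ge\max(k,\tau(m))\}.
$$

*The out-house price is at its cap.* Then $u=\tau(m)$, and participation requires $\tau(m)\ge k$. Sales do not depend on $w$, so the coalition raises $w$ to the break-even level $B-k^2/\tau(m)$. With $\tau=\tau(m)$, the value is
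$$
Z(m)=\rho m(\bar m-m+\varepsilon^2d_1)+B\tau-k^2=F(m,\tau)+\tau^2-k^2 . \tag{3}
$$
Here $m$ ranges over $\mathcal S=[a_1+k/\varepsilon,\bar m]$, which is nonempty exactly when $T\ge k$. In that case we write $V_{St}=\max_{\mathcal S}Z$.

The term $\tau^2-k^2$ in (3) is the profit that the coalition takes from an out-house that cannot raise its price.

## 3. Co-existence: both units operate

Call a policy *co-optimal* if it is optimal among those under which both units operate. Let $V=V(\varepsilon)$ be its value. Neither notion depends on $r$.

As in [7], a policy is in Op if the out-house earns zero, and in Iℓ if the in-house sells nothing. It is in Bp if the out-house earns a positive utility and the in-house sells a positive amount at a positive margin.

### 3.1. The candidates

The maximizers of $F$ in each variable separately are
$$
\hat u(m)=\frac{n+(1-\rho)\varepsilon m}{4},\qquad
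\hat m(u)=\frac{L-(1-1/\rho)\varepsilon u}{2(1-\varepsilon^2)},
$$
with $\hat m(k)=+\infty$ at $\varepsilon=1$. The Hessian determinant of $F$ is $\Delta=8\rho(1-\varepsilon^2)-(1-\rho)^2\varepsilon^2$.

**Lemma 1.** *Assume **A.1**. A co-optimal policy exists, and*
$$
V=\max\Big\{\max_{\mathcal R}F^+,\ \max_{\mathcal S}Z\Big\}\ \ge\ V_0:=\frac{\rho a_1^2}{4}+\frac{a_2^2}{8}, \tag{4}
$$
*where the second maximum is omitted if $\mathcal S$ is empty. Every co-optimal policy has $m>0$ and $w>0$, and is of one of the following types.*

| Type | $m$ | $u$ | Necessary conditions |
|---|---|---|---|
| In-Bp (interior) | $\dfrac{4\rho L+(1-\rho)\varepsilon n}{\Delta}$ | $\hat u(m)$ | $\Delta>0$, $m<\bar m$, $u>\max(k,\tau(m))$, $D>0$ |
| Mp-Bp (maximum price) | $\bar m$ | $\hat u(\bar m)$ | $\max(k,T)<u<\varepsilon X$ |
| Iℓ | $\bar m$ | $u_\ell:=(B+T)/4$ | $3\varepsilon X<a_2$ |
| Un-Op (unsaturated) | $\min\{\bar m,\hat m(k)\}$ | $k$ | $\hat u(m)\le k$, $\tau(m)<k$, $D>0$ |
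| St-Op (saturated) | point of $\mathcal S$ nearest to $\frac12(\bar m+\varepsilon^2d_1+\varepsilon B/\rho)$ | $\tau(m)$ | $T\ge k$ |

*The value is $V_\ell:=(B+T)^2/8$ for Iℓ, $V_{St}$ for St-Op, and $F(m,u)$ otherwise.*

The proof is in Appendix A. By (4) and **A.1**, the coalition strictly prefers to operate. The lemma also shows that Iℓ and Op never occur together in an optimal policy, which [7, Section 3.2] reports as a numerical observation.

### 3.2. In-house operates at a loss

Let $\mathcal I$ be the set of $\varepsilon$ at which Iℓ is co-optimal, and put
$$
\varepsilon_\ell=\sqrt{\frac{8-\sqrt{23}}{12}}\approx0.5167 .
$$

**Lemma 2.** *Assume **A.1**. If $\varepsilon\in\mathcal I$, then $\rho\bar m\le\varepsilon a_2$ and $\varepsilon<\varepsilon_\ell$. In particular, $\mathcal I$ is empty unless $\alpha_{M_e}<\alpha_M$.*

The proof is in Appendix A. Thus an in-house unit is run at a loss only if its customers are more price-sensitive than its rival's.

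### 3.3. Comparison of the sub-regimes

Let $\varepsilon_{Op}$ be the infimum of the $\varepsilon$ at which some co-optimal policy is in Op, with $\inf\emptyset=\infty$.

**Theorem 1. [Order of the co-existence regimes]** *Fix a market satisfying **A.1**.*

*(i) For every $\varepsilon>\varepsilon_{Op}$, all co-optimal policies are in Op.*

*(ii) Suppose in addition that*
$$
\bar d_M\ge\tfrac76\,\alpha_M(C_M+C_S). \tag{5}
$$
*Then $\mathcal I$ is an interval, possibly empty, and Iℓ is the only co-optimal regime in its interior. As $\varepsilon$ increases, the co-optimal regimes therefore appear in the order*
$$
\mathrm{Bp}\to\mathrm I\ell\to\mathrm{Bp}\to\mathrm{Op},
$$
*with some phases possibly absent.*

The proof is in Appendix B. Next, for $\varepsilon\ge1/\sqrt2$ we have $T\ge d_2/2>k$. Define the *co-existence score*
$$
\sigma_{co}(\varepsilon)=\xi(\varepsilon)+\sqrt{8(T^2-k^2)},\qquad \xi(\varepsilon)=\rho\varepsilon\bar m+3T-B. \tag{6}
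$$

**Theorem 2. [Co-existence for essential products]** *Assume **A.1** and $\varepsilon\ge1/\sqrt2$. The unique co-optimal policy is St-Op if $\sigma_{co}(\varepsilon)>0$, and Mp-Bp if $\sigma_{co}(\varepsilon)<0$. If the score is zero, exactly these two are co-optimal.*

The proof is in Appendix C.

**Remarks.**

(a) The quantity $\xi(1)$ is the score $\eta_{co}$ of [7]. Lemma 1 and Theorem 4(i) there select Mp-Bp whenever $\eta_{co}<0$. The correct strict condition at $\varepsilon=1$ is $\eta_{co}<-\sqrt{8(d_2^2-k^2)}$. The difference comes from the term $\tau^2-k^2$ in (3). The table also shows that the optimal Op price can be smaller than $p_{mx}$.

(b) If $\sigma_{co}(1)<0$, Theorems 1 and 2 show that Op is not optimal at any $\varepsilon$.

(c) The score is strictly increasing and unbounded in $\bar d_{M_e}$, since $\partial\xi/\partial d_2=(\rho+3)\varepsilon^2-1>0$. The observation in [7] that a larger potential can push the out-house to break-even thus holds, within co-existence, for all $\varepsilon\ge1/\sqrt2$.

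## 4. Single-existence regimes

Write $s=1-r\varepsilon\in(0,1]$. The following is [7, Lemmas 2 and 3] in our scaling.

**Lemma 3.** *Under **A.1**, the optimal values in Sh and Eℓ are*
$$
V_{Sh}(s)=\frac{(Y-sc_2)^2}{8s}+\omega,\qquad V_{E\ell}(s)=\frac{\rho(X-sc_1)^2}{4s}.
$$

*Proof.* In Eℓ the coalition maximizes $\rho m(X-sc_1-sm)$. In Sh the out-house sells $u=(Y-sc_2-sw)/2$ provided $u\ge k\sqrt s$, and the value is $uw+\omega$. This is largest at $u=(Y-sc_2)/4$, which is at least $a_2/4\ge k$. ∎

The better of the two is given by the sign of the *single-existence score*
$$
\sigma_{se}=8s(V_{Sh}-V_{E\ell})=(Y-sc_2)^2+8s\omega-2\rho(X-sc_1)^2 .
$$
At $\varepsilon=1$, $\alpha_M\sigma_{se}$ equals the score $\eta_{se}$ of [7] except for the sign of the $O_M$ term. That sign must be positive, because a shutdown saves $O_M$.

## 5. Overall optimal choice for the coalition

By (4) and **A.1**, $V>\omega$. Define $\bar r(\varepsilon)=(1-\bar s)/\varepsilon$, where
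$$
\sqrt{\bar s}=\max\left\{\frac{Y}{\sqrt{2(V-\omega)}+\sqrt{2(V-\omega)+c_2Y}},\ \frac{X}{\sqrt{V/\rho}+\sqrt{V/\rho+c_1X}}\right\}. \tag{7}
$$
Lemma 1 makes this threshold explicit. It may lie outside $[0,1]$.

**Theorem 3. [Optimal regime at every essentialness]** *Assume **A.1**, and let $\varepsilon\in(0,1]$, $r\in[0,1]$ and $r\varepsilon<1$.*

*(i) If $r>\bar r(\varepsilon)$, the optimal regime is Sh when $\sigma_{se}>0$ and Eℓ when $\sigma_{se}<0$. They tie when $\sigma_{se}=0$.*

*(ii) If $r<\bar r(\varepsilon)$, the optimal policies are the co-optimal ones. Hence Op is optimal for $\varepsilon>\varepsilon_{Op}$, Iℓ for $\varepsilon\in\mathcal I\subset(0,\varepsilon_\ell)$, and Bp at every other $\varepsilon<\varepsilon_{Op}$. At $r=\bar r(\varepsilon)$, co-existence ties with the better single-existence regime.*

*(iii) If $\varepsilon\ge1/\sqrt2$, then $0<\bar r(\varepsilon)<7/(8\varepsilon)$. Below this threshold the regime is Op when $\sigma_{co}(\varepsilon)>0$ and Mp-Bp when $\sigma_{co}(\varepsilon)<0$. In particular, co-existence is never optimal when $r\varepsilon\ge7/8$.*

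*(iv) For all sufficiently small $\varepsilon$, $\bar r(\varepsilon)>1$. In-Bp is the unique co-optimal policy whenever*
$$
\varepsilon<\min\left\{\frac{k}{d_1+d_2},\ \frac{\rho a_1}{a_2},\ \frac{a_2-4k}{\rho(d_1+d_2)}\right\}.
$$

The proof is in Appendix C. Parts (i) and (iii) replace Theorem 4 of [7], on a range of $\varepsilon$ that depends on neither the market nor $r$.

Part (iv) recovers the low-essentialness conclusion of [7, Theorem 3] when $a_2>4k$. This strict inequality cannot be dropped. If $a_2=4k$, $c_1=0$ and $\rho\ge1$, then $\hat u(m)\le k$ for all $m>0$, and Lemmas 1 and 2 leave only Op within co-existence.

**Theorem 4. [Sharpness]** *Each of the following is realized by a market satisfying **A.1**.*

*(a) Given $0<\varepsilon<1/\sqrt2$, In-Bp is the unique optimum at $(\varepsilon,r=0)$.*

*(b) Given $0<\varepsilon<\varepsilon_\ell$, Iℓ is the unique optimum at $(\varepsilon,r=0)$.*

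*(c) Given $0\le r<7/8$, co-existence is strictly better than Sh and Eℓ at $(\varepsilon=1,r)$.*

*(d) The set $\mathcal I$ is not an interval.*

The proof is in Appendix D. By (d), condition (5) cannot simply be removed. We do not claim that its constant $7/6$ is optimal.

## 6. Numerical comparison of the regimes

We use the costs of [7]: $C_M=C_{M_e}=4$, $C_S=3$, and all operating costs equal to $10$.

### 6.1. A market in which the two scores disagree

Take $\bar d_M=100$, $\bar d_{M_e}=20$, $\alpha_M=0.1$, $\alpha_{M_e}=0.03$ and $\varepsilon=1$. All hypotheses of [7, Theorem 4] hold. Here $\eta_{co}=-24$, whereas $\sigma_{co}(1)\approx32.5$.

| Policy | $p$ | $q$ | $p_e$ | $D_M$ | $D_{M_e}$ | $U_{\mathbb V}$ |
|---|---|---|---|---|---|---|
| Mp-Bp, selected by $\eta_{co}$ | $1200$ | $2929\frac13$ | $3800$ | $94$ | $26$ | $188206\frac23$ |
| Op, selected by $\sigma_{co}$ | $1200$ | $3995.5$ | $4000$ | $100$ | $20$ | $199130$ |

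By continuity, Op remains better for $\varepsilon$ near $1$. Formula (7) gives $\bar r(1)\approx0.70$.

With $\bar d_{M_e}=10$ instead, we obtain the market "Non-comparable II" of [7]. There $\sigma_{co}(1)\approx-18.8$, so Op appears nowhere in the $(\varepsilon,r)$ square.

### 6.2. A market with all four phases

The "inferior in-house" market of [7] has $\bar d_M=50$, $\bar d_{M_e}=100$, $\alpha_M=0.1$ and $\alpha_{M_e}=0.01$. It satisfies (5). Equating the candidate values of Lemma 1 gives $\mathcal I\approx[0.147,0.375]$ and $\varepsilon_{Op}\approx0.450$. Profitable co-existence thus returns after the loss-making phase and before the out-house is held at break-even.

## 7. Conclusions

Under **A.1**, the encroachment game of [7] has a threshold structure at every level of essentialness. The fallback rate determines whether one or two units operate. With two units, the out-house earns a positive profit below one essentialness threshold and nothing above it. From $\varepsilon=1/\sqrt2$ onward, the fallback threshold and two scores settle the choice in every market.

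The high-essentialness results depend on the price caps, which let the supplier raise the wholesale price without losing sales. It remains open whether a similar ordering holds for nonlinear demand or for several out-house manufacturers.

## Appendix A. Proofs of Lemmas 1 and 2

We repeatedly use the partial derivatives
$$
F_m=\rho\big(D-(1-\varepsilon^2)m\big)+\varepsilon u,\qquad F_u=4(\hat u(m)-u). \tag{8}
$$

**Proof of Lemma 1.** By Section 2.3, the maximum in (4) bounds the value of every co-existence policy. The maximum is attained, since $F^+\to-\infty$ uniformly in $m$ as $u\to\infty$. We classify its maximizers and then check that admissible prices realize them.

The point $(a_1/2,a_2/4)$ lies in $\mathcal R$. There $D\ge a_1/2$ by (1) and (2), and $H\ge a_2^2/8$. This gives the lower bound $V_0$.

If $m\le0$, then $F^+\le n^2/8$. The point $(a_1,B/4)\in\mathcal R$ gives at least $B^2/8>n^2/8$. Hence every maximizer has $m>0$.

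A maximizer from $\mathcal S$ is St-Op, because $Z$ is a strictly concave quadratic with the vertex shown in the table. By (3), a point of $\mathcal R$ with $u=\tau(m)>k$ is beaten by $Z(m)$. A point with $u=\tau(m)=k$ is the same policy as $m\in\mathcal S$. It remains to consider maximizers in $\mathcal R$ with $u>\tau(m)$. Near such a point, $F^+=\max(F,H)$.

*Case $D\le0$.* The point locally maximizes $H$ on $\mathcal R$. Since $H_m=\varepsilon u>0$, we have $m=\bar m$. Since $u_\ell>k$, we have $u=u_\ell$. If $D=0$, the point would also locally maximize $F$. This is impossible, since $F_u=-\rho\varepsilon\bar m\neq0$ and the constraints on $u$ are slack. Thus $D=\varepsilon(\varepsilon X-u_\ell)<0$, which means $3\varepsilon X<a_2$. This is Iℓ.

*Case $D>0$.* The point locally maximizes $F$. Hence $F_m\ge0$, with equality if $m<\bar m$. Likewise $F_u\le0$, with equality if $u>k$.

If $u=k$, we obtain Un-Op. If $u>k$ and $m=\bar m$, we obtain Mp-Bp, where $D>0$ means $u<\varepsilon X$. Otherwise both derivatives vanish, and eliminating $u$ gives
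$$
\Delta m=4\rho L+(1-\rho)\varepsilon n .
$$
The right side is positive by (1), so $\Delta>0$. This is In-Bp.

Finally, $w>0$ in every case:

- For both Bp types, $w=2u+\rho\varepsilon m$.
- For Iℓ, $w=2u$.
- For Un-Op, $w\ge a_2-2k$.
- For St-Op, $w\ge B-k$.

Thus $p$ and $q$ are admissible, and they induce the stated response. ∎

**Proof of Lemma 2.** Let $\varepsilon\in\mathcal I$, so that $3\varepsilon X<a_2$. Compare $(\bar m,u_\ell)$ with $(\bar m/2,u_\ell)\in\mathcal R$. At the latter point, (2) gives
$$
4D\ge K:=2\bar m-\varepsilon a_2+\varepsilon^2X>0,
$$
and $H$ is lower by $\varepsilon u_\ell\bar m/2$. Optimality therefore gives $\rho K\le4\varepsilon u_\ell=\varepsilon a_2+\varepsilon^2X$.

Put $\lambda=\varepsilon a_2/\bar m\in(0,1)$. Since $a_2>\varepsilon X$,
$$
\lambda K=\varepsilon a_2+(1-\lambda)\varepsilon a_2+\lambda\varepsilon^2X\ge\varepsilon a_2+\varepsilon^2X .
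$$
Hence $\rho\le\lambda<1$, which is the first claim.

Suppose now that $\varepsilon\ge\varepsilon_\ell$. Put $t=T/a_2$ and $N=\varepsilon X/a_2$. Then
$$
\tfrac14<\varepsilon_\ell^2\le t\le N<\tfrac13 .
$$
In particular $T>k$, so $\bar m\in\mathcal S$. By (1), (3) and $k\le a_2/4$,
$$
\frac{Z(\bar m)-V_\ell}{a_2^2}>\varphi(t,N):=t(1+N-t)-\frac1{16}-\frac{(1+N)^2}{8}. \tag{9}
$$
For $t\le N\le1/3$ we have $\varphi_N=t-(1+N)/4\le0$. Thus
$$
\varphi(t,N)\ge\varphi(t,\tfrac13)=t(\tfrac43-t)-\tfrac{41}{144}.
$$
The last expression increases on $[0,2/3]$ and vanishes at $t=\varepsilon_\ell^2$. So $Z(\bar m)>V_\ell$, a contradiction. ∎

## Appendix B. Proof of Theorem 1

### Part (i)

**Step 1.** *If Un-Op is co-optimal at $\varepsilon_0$, then only Op is co-optimal at any $\varepsilon>\varepsilon_0$.*

Let $m_0>0$ be its margin. The condition $\hat u(m_0)\le k$ reads
$$
\varepsilon_0\big((\rho-1)m_0-c_1\big)\ge a_2-4k\ge0 .
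$$
Hence $\rho\ge1$, and Lemma 2 excludes Iℓ. It also follows that
$$
\hat u(m)\le k\qquad\text{for all }\varepsilon\ge\varepsilon_0,\ m\ge m_0. \tag{10}
$$
Since $\bar m$ increases with $\varepsilon$, this excludes Mp-Bp.

Suppose In-Bp is co-optimal at $\varepsilon$. Then $\Delta>0$, so $\varepsilon<1$ and $F$ is strictly concave. The function $u\mapsto F(\hat m(u),u)$ is strictly concave, and its maximizer exceeds $k$. Its derivative at $k$ is therefore positive, that is, $\hat u(\hat m(k))>k$.

However, $\hat m(k)$ increases with $\varepsilon$ because $d_2>k$, and it is at least $m_0$ at $\varepsilon_0$. This contradicts (10).

**Step 2.** *Suppose $T>k$ and a policy outside Op is co-optimal at $\varepsilon$. Put $g=(V-V_{St})/\varepsilon^2$. Then $g(\varepsilon')>g(\varepsilon)$ for all $\varepsilon'<\varepsilon$ sufficiently close to $\varepsilon$.*

Use coordinates $(v,z)$ defined by
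$$
m=a_1+\varepsilon v,\qquad u=\varepsilon^2v+\varepsilon z .
$$
The two price caps become $v\le d_2$ and $z\ge0$, independently of $\varepsilon$. Set
$$
W(v,z,\varepsilon)=\rho\big(d_2-v+\varepsilon(d_1-z)\big)\Big(\frac{a_1}{\varepsilon}+v\Big)+(z+\varepsilon v)\Big(\frac{a_2}{\varepsilon}+d_1-z\Big).
$$
Substitution gives
$$
f:=\frac{F}{\varepsilon^2}=W-(z+\varepsilon v)^2,\qquad h:=\frac{Z}{\varepsilon^2}=W(v,0,\varepsilon)-\frac{k^2}{\varepsilon^2}.
$$
Define $j=(1+\rho)z+2u/\varepsilon$ and $\hat v=\frac12(Y-a_1/\varepsilon+B/\rho)$. In these coordinates,
$$
h_v=2\rho(\hat v-v),\qquad f_v=2\rho(\hat v-v)-\varepsilon j, \tag{11}
$$
and
$$
\begin{aligned}
h_\varepsilon&=-\frac{\rho a_1(d_2-v)}{\varepsilon^2}+(1+\rho)d_1v+\frac{2k^2}{\varepsilon^3},\\
f_\varepsilon&=-\frac{\rho a_1(d_2-v)}{\varepsilon^2}+(1+\rho)d_1v-\frac{a_2z}{\varepsilon^2}-vj .
\end{aligned} \tag{12}
$$
The best saturated policy is $v_*(\varepsilon)$, the point of $[k/\varepsilon^2,d_2]$ nearest to $\hat v$. It is continuous in $\varepsilon$. Either $v_*\ge\hat v$ or $v_*=d_2$, and in the latter case $h_\varepsilon(v_*)>0$.

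Define a comparison function $\psi$. If the given policy is in Bp, with coordinates $(v,z)$, let $\psi(\varepsilon')=f(v,z,\varepsilon')$. If it is Iℓ, let $\psi(\varepsilon')=V_\ell(\varepsilon')/\varepsilon'^2$. The corresponding points stay in $\mathcal R$, with $m>0$, for $\varepsilon'$ near $\varepsilon$. So $V(\varepsilon')/\varepsilon'^2\ge\psi(\varepsilon')$, with equality at $\varepsilon$. We claim that
$$
\Gamma:=h_\varepsilon(v_*,\varepsilon)-\psi'(\varepsilon)>0 .
$$

*The Iℓ case.* Lemma 2 gives
$$
2\rho(\hat v-d_2)=\rho\varepsilon d_1-\rho\bar m/\varepsilon+B>0 ,
$$
so $v_*=d_2$. Also $\psi=(a_2/\varepsilon+d_1+\varepsilon d_2)^2/8$ has negative derivative, because $T<a_2$. Hence $\Gamma>0$.

*The Bp case.* Here $z>0$, $j>0$ and $f_v\ge0$. By (11), $\hat v-v\ge\varepsilon j/(2\rho)$, so $v_*\ge v$. By (12),
$$
\Gamma=(v_*-v)\Big(\frac{\rho a_1}{\varepsilon^2}+(1+\rho)d_1\Big)+\frac{a_2z}{\varepsilon^2}+\frac{2k^2}{\varepsilon^3}+vj .
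$$
This is positive if $v\ge0$. If $v<0$, the policy is In-Bp, so $F_m=F_u=0$. There are two sub-cases.

- Suppose $v_*\ge\hat v$. By (8) and (2), $m>D>a_1-m$. Therefore
$$
(v_*-v)\frac{\rho a_1}{\varepsilon^2}+vj\ge j\Big(\frac{a_1}{2\varepsilon}+v\Big)=\frac{j(2m-a_1)}{2\varepsilon}>0,
$$
and so $\Gamma>0$.

- Suppose $v_*=d_2$. Since $F_m=F_u=0$, we may compute $f_\varepsilon$ holding $(m,u)$ fixed instead of $(v,z)$. Write
$$
F=\rho m\big(a_1-m+\varepsilon(d_2-u)+\varepsilon^2(c_1+m)\big)+u\big(a_2+\varepsilon(c_1+m)-2u\big).
$$
Then
$$
\varepsilon^3f_\varepsilon=\varepsilon F_\varepsilon-2F=\rho\varepsilon m(2v-d_2)-u(a_2+F_u)<0 .
$$
Since $h_\varepsilon(d_2)>0$, again $\Gamma>0$.

This proves the claim. For $\varepsilon'<\varepsilon$ close to $\varepsilon$, the point $v'=v_*(\varepsilon')$ is also feasible at $\varepsilon$. Hence
$$
g(\varepsilon')-g(\varepsilon)\ge\psi(\varepsilon')-\psi(\varepsilon)+h(v',\varepsilon)-h(v',\varepsilon')=(\Gamma+o(1))(\varepsilon-\varepsilon'),
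$$
which proves Step 2.

**Step 3.** Suppose an Op policy is co-optimal at $\varepsilon_0$, and a policy outside Op is co-optimal at some $\varepsilon_1>\varepsilon_0$. By Step 1, Un-Op is co-optimal nowhere in $[\varepsilon_0,\varepsilon_1)$. So St-Op is co-optimal at $\varepsilon_0$. It follows that $g(\varepsilon_0)=0$, and that $T>k$ on $(\varepsilon_0,\varepsilon_1]$.

On $[\varepsilon_0,\varepsilon_1]$, the function $V_{St}$ is continuous. The function $V$ is upper semicontinuous, since the feasible sets in (4) have closed graph and the maximizers are uniformly bounded. Thus $g\ge0$ attains its maximum at some $\varepsilon_2$.

By Step 2 at $\varepsilon_1$, we have $g(\varepsilon_2)>g(\varepsilon_1)\ge0$. Hence $\varepsilon_2\in(\varepsilon_0,\varepsilon_1)$, and neither Op type is co-optimal there. Step 2 at $\varepsilon_2$ contradicts maximality. ∎

### Part (ii)

Let $G(m)=F(m,\hat u(m))$, so that $F(m,u)=G(m)-2(u-\hat u(m))^2$. We first show that
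$$
G(m)\le V\ \text{ for all }m\in[0,\bar m],\qquad\text{whenever }\rho<1\text{ and }3\varepsilon X<a_2. \tag{13}
$$
Under these conditions $\hat u\ge a_2/4\ge k$. If $\hat u\ge\tau$, then $(m,\hat u)\in\mathcal R$ and (13) follows. Otherwise $m\in\mathcal S$ and $\hat u<\tau\le T<a_2/3<3\hat u$. Then (3) gives
$$
Z-G=\tau^2-k^2-2(\tau-\hat u)^2\ge(\tau-\hat u)(3\hat u-\tau)>0 .
$$

For $\gamma\in[0,1]$, put $\beta=1-(1-\rho)\gamma$ and
$$
b_0=8\rho\gamma(1-\gamma),\qquad b_1=8\rho\gamma-2\beta,\qquad b_2=8\rho\gamma^2-\beta(2-\beta).
$$
We have $8G=8\rho m(L-(1-\varepsilon^2)m)+(n+(1-\rho)\varepsilon m)^2$ and $8V_\ell=(n+\varepsilon\bar m)^2$. Expanding at $m=\gamma\bar m$ gives
$$
\begin{aligned}
P_\gamma(\varepsilon)&:=\frac{8\,(G(\gamma\bar m)-V_\ell)}{\varepsilon\bar m}\\
&=\frac{b_0a_1}{\varepsilon}+b_0d_2-2\beta a_2+(b_2a_1+b_1c_1)\varepsilon+b_2d_2\varepsilon^2 .
\end{aligned} \tag{14}
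$$
The coefficients satisfy
$$
b_2+\tfrac12b_0-b_1=(1-\gamma-\rho\gamma)^2\ge0 . \tag{15}
$$

Let $\varepsilon_1<\varepsilon_2$ belong to $\mathcal I$. Then $\rho<1$. Throughout $[\varepsilon_1,\varepsilon_2]$ we have $3\varepsilon X<a_2$, and hence $\varepsilon^2<1/3$. Fix $\gamma\in(0,1]$. By (13), $P_\gamma\le0$ at both endpoints.

If $b_2\ge0$, then $P_\gamma$ is strictly convex. Indeed $b_0>0$ for $\gamma<1$, and $b_2=6\rho+\rho^2>0$ for $\gamma=1$.

If $b_2<0$, then (15) gives
$$
P_\gamma'(\varepsilon)=-\frac{b_0a_1}{\varepsilon^2}+b_2a_1+b_1c_1+2b_2d_2\varepsilon<b_0\Big(\frac{c_1}{2}-3a_1\Big)\le0 ,
$$
because (5) says $c_1\le6a_1$.

In both cases $P_\gamma<0$ on $(\varepsilon_1,\varepsilon_2)$. On that interval every Bp candidate therefore has value below $V_\ell$. Moreover $V_\ell\le V$, since $u_\ell>\max(k,\varepsilon X)\ge\max(k,T)$. Part (i) excludes Op, because Iℓ is co-optimal at $\varepsilon_2$. Only Iℓ remains. ∎

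## Appendix C. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Lemma 2 excludes Iℓ. Suppose In-Bp or Un-Op is co-optimal. Both have $u>\tau(m)$. Both also have $m<\bar m$, which for Un-Op follows from $T>k$. Hence $F_m=0$, and
$$
m\ge2(1-\varepsilon^2)m=L-(1-1/\rho)\varepsilon u .
$$
Since $m<\bar m\le L$, this forces $\rho>1$. Then $4u\le n$ for both types. By (1),
$$
m-a_1\ge\varepsilon(n-u)\ge3\varepsilon u .
$$
So $\tau(m)\ge3\varepsilon^2u>u$, a contradiction. Only St-Op and Mp-Bp remain.

By (1), $\xi=4(T-\hat u(\bar m))$. Thus Mp-Bp requires $\xi<0$, and we may assume this from now on. Since $a_2<3T\le3\varepsilon X$, we have
$$
k<T<\hat u(\bar m)<u_\ell<\varepsilon X .
$$
So the Mp-Bp policy is feasible and has value $F(\bar m,\hat u(\bar m))$.

We next show that $Z'(\bar m)=\rho(\varepsilon^2d_1-\bar m)+\varepsilon B$ is positive. The inequality $\xi<0$ says $B>\rho\varepsilon\bar m+3T$. Since $a_2<3T$, it implies $\rho\bar m<d_1$.

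If $\rho\ge1$, this gives $Z'(\bar m)>(2\varepsilon^2-1)d_1\ge0$. If $\rho<1$, then
$$
Z'(\bar m)>\rho\big(\varepsilon^2d_1-(1-\varepsilon^2)\bar m\big)+3\varepsilon T\ge\rho\varepsilon^2(d_1-\bar m)+3\varepsilon T\ge(3-\rho)\varepsilon T>0 .
$$
Hence $V_{St}=Z(\bar m)$, and (3) gives
$$
V_{St}-F(\bar m,\hat u(\bar m))=T^2-k^2-\xi^2/8 .
$$
For $\xi<0$ this has the sign of $\sigma_{co}$. ∎

**Proof of Theorem 3.** *Parts (i) and (ii).* For $s\in(0,1]$, both $X-sc_1$ and $Y-sc_2$ are positive. Hence $V_{Sh}(s)-V$ and $V_{E\ell}(s)-V$ have the signs of
$$
Y-sc_2-2\sqrt{2(V-\omega)s}\qquad\text{and}\qquad X-sc_1-2\sqrt{sV/\rho},
$$
respectively. Each expression is strictly decreasing in $\sqrt s$, and their positive roots are the two entries in (7). So $\max(V_{Sh},V_{E\ell})-V$ has the sign of $\bar s-s=\varepsilon(r-\bar r)$. The remaining assertions follow from Lemmas 1–3 and Theorem 1(i).

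*Part (iii).* By Theorem 2, it suffices to prove $1/8<\bar s<1$.

At a co-optimal policy, $V=\rho mD+uw$, with $D>0$, $m\le\bar m$ and $w<B$. Also $\varepsilon D+u=Y-(1-\varepsilon^2)y\le Y$ and $Y\le2\varepsilon X$. With $\mu=\max\{2\rho X\bar m,YB\}$, we obtain
$$
V<\mu\Big(\frac{D}{2X}+\frac uY\Big)\le\mu\,\frac{\varepsilon D+u}{Y}\le\mu .
$$
On the other hand, $V_{E\ell}(1/8)=2\rho(X-c_1/8)^2\ge2\rho X\bar m$, and likewise $V_{Sh}(1/8)\ge YB$. Thus $\bar s>1/8$.

To show $V>V_{E\ell}(1)$, take $m=\bar m/2$, so that $V_{E\ell}(1)=\rho m^2$. If $\tau(m)\ge k$, then $Z(m)>\rho m^2$ by (3). Otherwise $(m,k)\in\mathcal R$. At that point $H>0$ and $D\ge m+\varepsilon(\varepsilon m-k)\ge m$, because $\varepsilon m\ge T/2\ge k$. So its value exceeds $\rho m^2$.

To show $V>V_{Sh}(1)$, note that **A.1** gives $V_{Sh}(1)<(B^2+a_2^2)/8\le B^2/4$. If $B\ge3T$, then $(\bar m,u_\ell)\in\mathcal R$. Since $2BT\ge a_2^2$,
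$$
V\ge(B+T)^2/8>(B^2+a_2^2)/8 .
$$
If $B<3T$, then
$$
V\ge Z(\bar m)>BT-k^2>B^2/3-B^2/16>B^2/4 .
$$
Hence $\bar s<1$.

*Part (iv).* As $\varepsilon\to0$ with $r=1$, we have $V_{E\ell}\to\rho a_1^2/4$ and $V_{Sh}\to a_2^2/8+\omega$. Both limits are below $V_0$, since $\omega<\rho a_1^2/4$ by **A.1**. So $\bar r(\varepsilon)>1$ for small $\varepsilon$.

By Lemmas 1 and 2, the types other than In-Bp need the following:

- St-Op and Mp-Bp require $k\le\varepsilon X\le\varepsilon(d_1+d_2)$.
- Iℓ requires $\rho a_1\le\varepsilon a_2$.
- Un-Op requires $a_2-4k\le\rho\varepsilon m\le\rho\varepsilon(d_1+d_2)$.

The stated bound on $\varepsilon$ excludes all of them. ∎

## Appendix D. Proof of Theorem 4

Any values $\rho>0$, $d_i>c_i\ge0$ and $0<k\le a_2/4$ arise from a market satisfying **A.1**. Take $\alpha_M=1$, $\alpha_{M_e}=\rho$, $C_S=0$, $C_M=c_1$, $C_{M_e}=c_2/\rho$ and $O_{M_e}=k^2/\rho$. Then choose $O_M$ and $O_S$ small. In particular, $\omega$ can be made arbitrarily small. In (a)–(c) we set $c_1=c_2=0$.

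**(a)** Take $\rho=1$, $d_1=1$ and $k=d_2/8$, and let $d_2\to0$. The function $F$ is strictly concave, with maximizer
$$
m=\frac{X}{2(1-\varepsilon^2)},\qquad u=\frac{d_2}{4}.
$$
For small $d_2$ we have $m<1=a_1$, so this point is interior to $\mathcal R$. It therefore beats Mp-Bp and Un-Op. Lemma 2 excludes Iℓ.

Its value tends to $1/(4(1-\varepsilon^2))$. The values of St-Op (if available), Eℓ and Sh at $r=0$ tend to $\varepsilon^2$, $1/4$ and $\varepsilon^2/8$. All three limits are strictly smaller.

**(b)** Take $d_2=1$ and $k=1/4$. The function in (9) satisfies $\varphi(\varepsilon^2,1/3)<0$. Choose $d_1>0$ so that $N=\varepsilon X$ is below $1/3$ and close enough to it that $\varphi(\varepsilon^2,N)<0$. Now take $\rho$ small. The other types are excluded as follows:

- In-Bp fails because $\Delta<0$.
- Mp-Bp fails because $\hat u(\bar m)\to u_\ell>\varepsilon X$ as $\rho\to0$.
- Un-Op fails because $\hat u(m)>k$ for $m>0$.
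- St-Op, if available, fails because $V_{St}-V_\ell\to\varphi(\varepsilon^2,N)<0$.

Finally, $V_{E\ell}(1)\to0$ and $V_{Sh}(1)\to B^2/8<V_\ell$.

**(c)** Take $\varepsilon=1$ and $d_2=1$, and let $d_1,\rho,k,\omega\to0$. Then $V\ge Z(\bar m)\to1$. Meanwhile $V_{E\ell}\to0$ and $V_{Sh}\to1/(8(1-r))<1$.

**(d)** Take $\rho=9/64$, $d_2=1$, $c_1=\delta$ and $k=a_2/4$, and write $\varepsilon=\delta t$. Set $a_1=0$ in (14) for the moment. Then $\max_{\gamma\in[0,1]}P_\gamma$ has the sign of $\Phi(t)-2a_2$, where
$$
\Phi(t)=\max_{\gamma\in[0,1]}\frac{b_0+\delta^2(b_1t+b_2t^2)}{\beta}.
$$
The function $b_0/\beta=8\rho\big/\big(1/\gamma+\rho/(1-\gamma)\big)$ has the unique maximizer $\gamma=8/11$, with value $72/121$. At that point,
$$
\beta=\tfrac38,\qquad b_1^*=\tfrac3{44}>0,\qquad b_2^*=\tfrac{72}{121}-\tfrac{39}{64}<0 .
$$
As $\delta\to0$, the maximizers in $\Phi(t)$ converge to $8/11$. Hence, for fixed $t$,
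$$
\Phi(t)=\tfrac{72}{121}+\tfrac83\delta^2(b_1^*t+b_2^*t^2)+o(\delta^2).
$$

Choose $0<t_1<t_2<t_3$, with $t_2$ the vertex of this parabola. For small $\delta$ we can choose $a_2$, close to $36/121$, such that
$$
\max\{\Phi(t_1),\Phi(t_3)\}<2a_2<\Phi(t_2).
$$
Then $\max_\gamma P_\gamma$ is negative at $\delta t_1$ and $\delta t_3$, and positive at $\delta t_2$. These signs persist for sufficiently small $a_1>0$.

For small $\delta$, all three points have $3\varepsilon X<a_2$ and $T<k$. So St-Op is unavailable, and Un-Op is excluded because $\rho<1$. By Lemma 1 and (13), the set $\mathcal I$ contains $\delta t_1$ and $\delta t_3$ but not $\delta t_2$. ∎
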